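# The Sample Complexity of Optimal Binary Partitioning for Classification and Regression Trees

Claude

*Autonomous unpublished manuscript*

***Abstract*—A tree-growing procedure splits a categorical feature by dividing its $N$ outcomes into two bins, and it must choose the bins from a finite training sequence. We determine, up to absolute constants, how many independent samples are needed in the worst case to come within $\varepsilon$ of the least possible impurity with probability $2/3$. We assume that $N\ge4$ and that $\varepsilon$ is below an absolute constant, and we place no limit on computation. For the Gini index, and for squared error with responses in the unit ball, the answer is $\varepsilon^{-2}+N\varepsilon^{-3/2}$, whatever the number of classes or regression variables. For the log likelihood loss with $M\ge2$ classes, it is $\min(M,N)\varepsilon^{-2}+N\varepsilon^{-3/2}+M/(\varepsilon\log(2+M/N))$. The exponent $3/2$ improves on the exponent $2$ given by counting partitions. It requires no margin assumption, because nearly optimal partitions satisfy a condition of that kind automatically. We also show that no continuous, nonaffine, concave two-class impurity admits a smaller exponent.**

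***Index Terms*—Categorical features, decision trees, information divergence, minimax lower bounds, sample complexity.**

## I. Introduction

A node of a classification or regression tree tests a feature $X$ in order to predict a response $Y$. If $X$ has $N$ unordered outcomes, or letters, the test is a partition of the letters into two bins. Its quality is measured by its average impurity, the expected loss when each bin makes its best prediction. The designer does not know the distribution of $(X,Y)$, and so the partition that is best on the training data need not be best in truth.

Consider two examples. In the first, $X$ is a postal code and $Y$ records whether a customer files a claim. There are thousands of letters and only two classes. In the second, $X$ is a word and $Y$ is the word that follows it, so the number of classes $M$ equals $N$. In both, most letters are seen too rarely for their conditional distributions to be known well. We ask how much data it takes to find a partition whose impurity is nevertheless within $\varepsilon$ of the minimum.

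The problem for a known distribution has a long history. In 1958, Fisher [1] showed that sorting the letters solves scalar least squares problems, and in 1984 Breiman *et al.* [2] did the same for two classes. In 1991, Chou [3] proved that optimal partitions satisfy a nearest neighbor condition under any loss, and derived an iterative algorithm from it. Burshtein *et al.* [4] obtained a related theorem for concave impurities. Chou ended by observing that the remaining limit on $N$ is the supply of data. His illustration was word prediction with $N=M=10^4$, where accurate histograms for all letters would take more than $10^8$ samples.

The general method for bounding the data requirement has been to control all $2^N$ partitions at once. For a bounded loss and a fixed number of classes this leads to about $N/\varepsilon^2$ samples, which is the correct order for learning a classifier on $N$ points under misclassification error [5]. Seldin and Tishby [6] gave bounds of this type for predictors built on clusterings, and Leboeuf *et al.* [7] gave them for trees with categorical features. Shamir *et al.* [8] bounded the error of the empirical mutual information retained by a given encoder, and showed that it can be small before the joint distribution is known. Huang *et al.* [9] recovered word co-occurrence matrices from linearly many samples, assuming low rank.

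Faster rates are known under *margin assumptions*, which limit the probability near a decision boundary. They were obtained by Mammen and Tsybakov [10] for classification, by Levrard [11] for quantization, and by Kim *et al.* [12] for clustering estimated conditional means.

Here we determine the worst-case sample complexity with no assumption on rank or margin. Table I gives the results.

**TABLE I**
*Samples necessary and sufficient, up to absolute constants, for a binary partition within $\varepsilon$ of optimal with probability $2/3$ ($N\ge4$, $\varepsilon\le\varepsilon_0$)*

| Loss | Samples |
|---|---|
| Squared error, $Y$ in the unit ball of $\mathbb R^M$; Gini index, $M\ge2$ classes | $\dfrac1{\varepsilon^2}+\dfrac N{\varepsilon^{3/2}}$ |
| Log likelihood, $M\ge2$ classes | $\dfrac{\min(M,N)}{\varepsilon^2}+\dfrac N{\varepsilon^{3/2}}+\dfrac M{\varepsilon\log(2+M/N)}$ |

The exponent $3/2$ has a simple source. Suppose that letters of total probability $\rho$ are almost equidistant from the two centroids. Sending them all to one bin shifts the centroids, and recomputing the centroids then gains an amount of order $\rho^2$. Near the optimum, therefore, only about $\sqrt\varepsilon$ of the probability can be in doubt. The variance that multiplies $N$ falls by this factor. Related effects are known for squared error: optimal quantizers put no mass on cell boundaries [13], and Hartigan's local optima leave a gap there [14]. We need a quantitative statement about all nearly optimal partitions, including those with tiny bins or unbounded log likelihoods.

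Two other terms in the table have precedents. The dimension-free term $\varepsilon^{-2}$ parallels the rate for quantizing directly observed vectors [15], [16]. The logarithmic saving in the last term builds on entropy estimation, where Valiant and Valiant [17], Jiao *et al.* [18], and Wu and Yang [19] save a factor $\log M$. We borrow their ideas of polynomial approximation and matched priors. For choosing a partition, the saving turns out to be $\log(2+M/N)$.

Section II fixes notation. Section III shows that nearly optimal partitions can be covered by small nets. Section IV derives the upper bounds, and Section V constructs the examples that match them. Section VI concludes. Two analytic constructions are placed in the Appendices.

## II. Loss, Impurity, and Sample Complexity

Let $(X,Y)$ have law $P$, with $X$ in an alphabet $A$ of $N$ letters. Letters and classes may have probability zero. Logarithms are natural. We write $C,c$ for positive absolute constants, which may change between occurrences, and $\lesssim,\asymp$ for comparisons up to such constants.

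For the *squared error* $\ell(y,\hat y)=\|y-\hat y\|^2$, the response lies in the unit ball of $\mathbb R^M$. The Gini index is the case in which $Y$ is a class indicator vector. For the *log likelihood* loss $\ell(y,\hat y)=-\log\hat y(y)$, the response is one of $M$ classes and $\hat y$ is a probability vector. In the terminology of [3], the *centroid* of an event is the conditional mean in the first case and the conditional class distribution in the second. The *divergence* $d$ is the squared distance or the relative entropy $D$, respectively.

A partition is a map $\alpha:A\to\{0,1\}$. Let $\pi_k$ and $\mu_k$ be the probability and centroid of bin $k$, and let $\mu$ be the centroid of the whole space. Define
$$F(\alpha)=E\,\ell(Y,\mu_{\alpha(X)}),\qquad f_\alpha(x,y)=\ell(y,\mu)-\ell(y,\mu_{\alpha(x)}),\qquad G(\alpha)=Ef_\alpha .$$
Thus $F$ is the average impurity and $G$ is the gain from splitting. With $G^*=\max G$, the *excess impurity* is $\mathcal E(\alpha)=G^*-G(\alpha)$. Put $\mathcal A_r=\{\alpha:\mathcal E(\alpha)\le r\}$, and let $\|\cdot\|_2$ be the norm of $L^2(P)$.

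A rule, possibly randomized, maps $n$ independent samples to a partition $\hat\alpha$. It *succeeds* if, for every $P$, we have $\mathcal E(\hat\alpha)\le\varepsilon$ with probability at least $2/3$. The *sample complexity* $n(\varepsilon)$ is the least $n$ for which some rule succeeds.

For squared error, $|f_\alpha|\le4$. For log likelihood, put $T=\alpha(X)$. Then $f_\alpha=\log P(T\mid Y)-\log P(T)$, so $G(\alpha)=H(T)-H(T\mid Y)$ and
$$Ee^{|f_\alpha|}\le E\frac1{P(T\mid Y)}+E\frac1{P(T)}\le4. \tag{1}$$

We use one standard maximal inequality. Suppose that each of at most $e^H$ variables $U_i$, where $H\ge1$, satisfies $\log Ee^{tU_i}\le vt^2$ for $|t|\le1/B$. Jensen's inequality gives $E\max|U_i|\le(H+\log2+vt^2)/t$ for $0<t\le 1/B$, and hence
$$E\max_i|U_i|\lesssim\sqrt{vH}+BH. \tag{2}$$

## III. Nearly Optimal Partitions

We compare two members $\alpha,\alpha'$ of $\mathcal A_r$ with the partitions $\max(\alpha,\alpha')$ and $\min(\alpha,\alpha')$. Each of the latter keeps all the disputed letters together. Neither can have gain above $G^*$, and this limits the disagreement between $\alpha$ and $\alpha'$.

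### A. Log Likelihood

Let $u_k(y)=P(\alpha(X)=k,Y=y)$, and define $u'_k$ likewise from $\alpha'$. Write $|u|$ for the sum of the entries of $u$, and put
$$\bar u_k=\frac{u_k+u_k'}2,\quad\bar\pi_k=|\bar u_k|,\quad q_k=\frac{\bar u_k}{\bar\pi_k},\quad h^2=\sum_{k,y}\Big(\sqrt{u_k(y)}-\sqrt{u'_k(y)}\Big)^2 .$$
Let $v(y)=P(\alpha(X)\ne\alpha'(X),Y=y)$ and $\rho=|v|$. If $\rho=0$, then $f_\alpha=f_{\alpha'}$ almost surely, so assume $\rho>0$. Both $\bar\pi_k$ are then positive. Sums below are over the support of $\bar u_k$. By Cauchy–Schwarz and $(\sqrt s+\sqrt t)^2\le2(s+t)$,
$$\sum_k\frac{(\pi_k-\bar\pi_k)^2}{\bar\pi_k}\le\sum_{k,y}\frac{(u_k(y)-\bar u_k(y))^2}{\bar u_k(y)}\le h^2, \tag{3}$$
and the same holds for $\alpha'$.

We can write the gain as
$$G(\alpha)=\sum_{k,y}u_k(y)\log\frac{q_k(y)}{\mu(y)}+\sum_k|u_k|\,D\Big(\frac{u_k}{|u_k|}\,\Big\|\,q_k\Big). \tag{4}$$
The same formula, with the same $q_k$, holds for the other three partitions. The bin vectors of the maximum and minimum are $\bar u_k\pm v/2$. The first sum in (4) therefore has the same average over these two partitions as over $\alpha,\alpha'$.

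For $\alpha$, the second sum is at most $\sum_{k,y}u_k\log(u_k/\bar u_k)$ by the chain rule. Relative entropy is bounded by the chi-square divergence, so this is at most $h^2$ by (3). The same bound holds for $\alpha'$.

For the maximum and minimum, put $a_k=v/\bar u_k\in[0,2]$. Its mean under $q_k$ is $\bar a_k=\rho/\bar\pi_k$. After normalization, $\bar u_k+v/2$ has density $(2+a_k)/(2+\bar a_k)\le2$ with respect to $q_k$. Since $s\log s-s+1\ge(s-1)^2/4$ on $[0,2]$, its term in (4) is at least $\bar\pi_kE_{q_k}(a_k-\bar a_k)^2/64$. The terms for $\bar u_k-v/2$ are nonnegative. The average gain of the maximum and minimum exceeds that of $\alpha,\alpha'$ by at most $r$, so
$$Q:=\sum_k\bar\pi_kE_{q_k}(a_k-\bar a_k)^2\le128\,(r+h^2). \tag{5}$$

Next put $s_k=a_k/\bar a_k$. Then $E_{q_k}s_k=1$ and $v=\rho q_ks_k$, so $q_1/q_0=s_0/s_1$ wherever $v>0$. The elementary bound $s\log^2s\lesssim|s-1|(1+\sqrt s)$ and Cauchy–Schwarz give
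$$\sum_yv\log^2s_k=\rho E_{q_k}[s_k\log^2s_k]\lesssim\rho\sqrt{E_{q_k}(s_k-1)^2}=\bar\pi_k\sqrt{E_{q_k}(a_k-\bar a_k)^2}\le\sqrt Q. \tag{6}$$

Now decompose
$$f_\alpha-f_{\alpha'}=\log\frac{\mu_{\alpha(x)}(y)}{q_{\alpha(x)}(y)}+\log\frac{q_{\alpha(x)}(y)}{q_{\alpha'(x)}(y)}-\log\frac{\mu'_{\alpha'(x)}(y)}{q_{\alpha'(x)}(y)} .$$
The middle term has squared norm $O(\sqrt Q)$ by (6). On bin $k$, the first term equals $\log(u_k/\bar u_k)-\log(\pi_k/\bar\pi_k)$. By (3) and $s\log^2s\le(s-1)^2$, its norm is at most $2h$. The same is true of the last term. Since $h\le\sqrt2$, we obtain
$$\|f_\alpha-f_{\alpha'}\|_2^2\lesssim\sqrt r+h. \tag{7}$$

The quantity $h$ is a distance between unit vectors in $\mathbb R^{2M}$. A maximal $4^{-j}$-separated subfamily of $\mathcal A_r$ therefore has at most $\min\{2^N,(3\cdot4^j)^{2M}\}$ members. If $2^{-j}\ge r^{1/4}$, then by (7) it gives a net of radius $C2^{-j}$ for the functions $f_\alpha$, $\alpha\in\mathcal A_r$.

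### B. Squared Error

Here we want nets whose size does not depend on $M$. Put $g=G^*\le1$ and $b=\sqrt g/2$. If $g=0$, every partition is optimal, so assume $g>0$. Fix an integer $j\ge0$ with $2^{-j}b\ge r^{1/4}$. In particular $r\le g/2$.

For $S\subseteq A$, let $\pi=P(X\in S)$ and $u(S)=E[(Y-\mu)1_S(X)]$. The partition defined by $S$ has gain $\|u(S)\|^2/w(\pi)^2$, where $w(\pi)=\sqrt{\pi(1-\pi)}$. Its prediction is $\mu+c_S(x)$, where $c_S=u(S)/\pi$ on $S$ and $c_S=-u(S)/(1-\pi)$ off $S$. We have
$$\|u(S)\|\le\sqrt g\,w(\pi),\qquad|f_S-f_{S'}|\le4\|c_S-c_{S'}\|,\qquad\|f_S\|_2\le4\sqrt g. \tag{8}$$

Represent each member of $\mathcal A_r$ by a bin $S$ with $\pi\le1/2$. Since $\|u(S)\|\le2\pi$ and the gain is at least $g/2$, we have $\pi\ge g/16$. Group these sets by the value $p\in\{1/2,1/4,\dots\}$ for which $p/2<\pi\le p$. There are $O(\log(2/g))$ groups. Fix one, and put
$$\Delta=\sqrt{g/p}\le4,\qquad Z=(Y-\mu,\Delta),\qquad z(S)=E[Z1_S(X)]=(u(S),\Delta\pi).$$
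Note that $\|Z\|\le5$.

Take $S,S'$ in the group, and abbreviate $u=u(S)$ and $u'=u(S')$. Let $\tau=\|z(S)-z(S')\|$, which is at most $4\Delta p$. Let $\rho$ be the probability of $S\triangle S'$, and let $\bar\pi=(\pi+\pi')/2$. The union and intersection have probabilities $\bar\pi\pm\rho/2\le2p$, and
$$u+u'=u(S\cup S')+u(S\cap S').$$
Since $w''=-1/(4w^3)$, (8) gives $\|u+u'\|\le\sqrt g\,(2w(\bar\pi)-c\rho^2p^{-3/2})$. As $w(\bar\pi)\ge\sqrt p/2$, it follows that
$$\|u+u'\|^2\le4g\,w(\bar\pi)^2-c\Delta^2\rho^2 .$$
In the other direction, the parallelogram law gives
$$\|u+u'\|^2\ge(g-r)\big(4w(\bar\pi)^2-(\pi-\pi')^2\big)-\|u-u'\|^2 .$$
Combining the two, and using $g\le\Delta^2$, we find
$$\Delta\rho\lesssim\tau+\sqrt{rp}. \tag{9}$$

The difference $c_S-c_{S'}$ has norm $O(\Delta)$ on $S\triangle S'$, norm $O(\tau/p)$ on $S\cap S'$, and norm $O(\tau)$ elsewhere. Hence
$$\|f_S-f_{S'}\|_2^2\lesssim\Delta^2\rho+\tau^2/p\lesssim\Delta(\tau+\sqrt{rp}). \tag{10}$$

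Put $\tau_i=4^{1-i}\Delta p$. For $i\le j$, our choice of $j$ ensures that $\sqrt{rp}\le\tau_i$. Thus $\tau\le\tau_i$ implies
$$\rho\le\rho_i:=\min(1,C4^{-i}p),\qquad\|f_S-f_{S'}\|_2\lesssim2^{-i}b. \tag{11}$$

It remains to cover the points $z(S)$. We apply Maurey's sampling method [20] at each scale, sampling only disputed letters. Fix $i<j$ and a member $S_0$ of the group. Consider a subfamily of the group whose points lie within $\tau_i$ of $z(S_0)$ and are more than $\tau_{i+1}$ apart. Adjoin a symbol $*$ to $A$. Define $\xi(*)=0$ and $\xi(x)=\pm\rho_iE[Z\mid X=x]$, with the minus sign on $S_0$. For $S$ in the subfamily, let $Q_S$ give mass $P(x)/\rho_i$ to each $x\in S\triangle S_0$, and the remaining mass to $*$. This is possible by (11).

Under $Q_S$, the vector $\xi$ has mean $z(S)-z(S_0)$, and $\|\xi\|\le5\rho_i\lesssim\tau_{i+1}/\Delta$. By Chebyshev's inequality, the average of $m=\lceil C/\Delta^2\rceil$ independent draws is within $\tau_{i+1}/2$ of its mean with probability at least $1/2$. For different $S$, these events are disjoint subsets of $(A\cup\{*\})^m$. The single distribution $(P_X+\delta_*)/2$ dominates every $(\rho_i/2)Q_S$. Under its $m$th power, each event has probability at least $\frac12(\rho_i/2)^m$.

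The subfamily therefore has at most $2(2/\rho_i)^m$ members. The logarithm of this number is at most
$$C\,\frac pg\Big(i+1+\log\frac1p\Big)\lesssim\frac{i+1}g .$$
One ball of radius $\tau_0$ covers the group. Refining $j$ times gives a $\tau_j$-net of logarithmic size $O(j^2/g)$. Taking the union over groups adds $O(1/g)$ to the logarithm.

Together with (1), (8), and (11), the two subsections establish the following.

*Lemma (Covering):* For log likelihood, put $b=1$ and $V=\min(M,N)$. For squared error with $G^*>0$, put $b=\sqrt{G^*}/2$ and $V=1$. Then $\|f_\alpha\|_2\lesssim b$ for all $\alpha$. For every integer $j\ge0$ with $2^{-j}b\ge r^{1/4}$, the family $\{f_\alpha:\alpha\in\mathcal A_r\}$ contains a net of radius $C2^{-j}b$ and logarithmic size at most $CV(j+1)^2/b^2$.

## IV. Partitioning from a Training Sequence

### A. Minimizing the Empirical Impurity

Let hats denote empirical quantities, and let $\nu(f)$ be the sample average of $f$ minus its expectation. Let $\hat\alpha$ minimize the empirical impurity, and let $\alpha^*$ be optimal. The sample average of $\ell(Y,\mu_{\alpha(X)})$ exceeds the empirical impurity of $\alpha$ by
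$$D_\alpha=\sum_k\hat\pi_k\,d(\hat\mu_k,\mu_k)\ge0 .$$
Therefore
$$\mathcal E(\hat\alpha)\le\nu(f_{\hat\alpha})-\nu(f_{\alpha^*})+\max_\alpha D_\alpha. \tag{12}$$

We first bound the last term. Agrawal [21, Theorem I.3] proved that the empirical distribution $\hat Q$ of $n$ samples from a distribution $Q$ on $m$ symbols satisfies $Ee^{tnD(\hat Q\|Q)}\le(1-t)^{-(m-1)}$ for $0\le t<1$. For log likelihood, the chain rule bounds $D_\alpha$ by this divergence for the pair $(\alpha(X),Y)$. Hence $Ee^{nD_\alpha/2}\le4^M$, and $E\max D_\alpha\lesssim(M+N)/n$.

For squared error we use Pinelis's inequality [22]: a sum of $m$ independent centered Euclidean vectors, each of norm at most $2$, has norm at least $x$ with probability at most $2e^{-x^2/(8m)}$. Conditioning on the bin of each sample gives $\Pr(nD_\alpha>2s)\le4e^{-s/8}$. Hence $E\max D_\alpha\lesssim N/n$.

We next show that, for $n\ge3N$,
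$$E\max_{\alpha\in\mathcal A_r}|\nu(f_\alpha)|\lesssim\sqrt{V/n}+r^{1/4}\sqrt{N/n}+(N/n)^{2/3}. \tag{13}$$
Clip each $f_\alpha$ to $[-B,B]$, where $B=\log(n/N)$. Both losses have $Ee^{|f_\alpha|}\le C$, so the discarded part $W_\alpha=(|f_\alpha|-B)_+$ satisfies $Ee^{W_\alpha}\le1+CN/n$. Its mean is thus $O(N/n)$. By Jensen's inequality, the expected maximum of its sample average is at most $n^{-1}\log\big(2^N(1+CN/n)^n\big)\lesssim N/n$. So clipping costs $O(N/n)$, and it does not increase distances.

Take the nets of the covering lemma for all $j\ge0$ with $2^{-j}b\ge\max(r^{1/4},N/n)$. There are $O(B)$ of them. Link each function to its nearest member of the finest net, each net member to its nearest member of the preceding net, and the coarsest net to zero. If there are no nets, link each function directly to zero.

For $e^H$ clipped links of norm at most $\sigma$, inequality (2) bounds the expected maximum of $|\nu|$ by $C(\sigma\sqrt{H/n}+BH/n)$. The links leaving net $j$ have $\sigma\lesssim2^{-j}b$ and $H\lesssim\min\{N,V(j+1)^2/b^2\}$. The links leaving the original functions have $\sigma\lesssim r^{1/4}+N/n$ and $H\le N$. The total is at most a constant times
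$$\sum_j2^{-j}(j+1)\sqrt{V/n}+r^{1/4}\sqrt{N/n}+B^2N/n .$$
Since $B^2N/n\lesssim(N/n)^{2/3}$, this proves (13).

Finally, suppose that $\mathcal E(\hat\alpha)\in(r/2,r]$, where $r=2^i\varepsilon$ and $i\ge1$. Then (12) gives $2\max_{\mathcal A_r}|\nu(f_\alpha)|+\max D_\alpha>r/2$. Applying Markov's inequality and summing over $i$ yields
$$\Pr(\mathcal E(\hat\alpha)>\varepsilon)\lesssim\frac{\sqrt{V/n}+\varepsilon^{1/4}\sqrt{N/n}+(N/n)^{2/3}+E\max D_\alpha}{\varepsilon}.$$
This gives our first upper bound.

*Theorem (Empirical Partitioning):* Let $0<\varepsilon\le1$. Any global minimizer of the empirical impurity succeeds provided that
$$n\ge C\Big(\frac1{\varepsilon^2}+\frac N{\varepsilon^{3/2}}\Big)$$
for squared error in the unit ball, and provided that
$$n\ge C\Big(\frac{\min(M,N)}{\varepsilon^2}+\frac N{\varepsilon^{3/2}}+\frac M\varepsilon\Big)$$
for log likelihood.

### B. Correcting the Empirical Entropy

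For log likelihood with $M\le N$, this is already the bound of Table I. Suppose that $M>N$. For each integer $L\ge1$, Appendix A constructs a function $\eta$ on the nonnegative integers such that
$$|\eta(i)-i\log i|\le2+3^L,\qquad|E\eta(K)-\lambda\log\lambda|\le4/L \tag{14}$$
for every $i$ and every Poisson variable $K$ of mean $\lambda\ge0$. We take $L=1+\lfloor\frac14\log_3(M/N)\rfloor$.

Draw a Poisson number of samples with mean $n$. For a partition $\alpha$, let $n_{ky}$ count the samples in bin $k$ and class $y$, and let $n_k=\sum_yn_{ky}$. Call their means $\lambda_{ky}$ and $\lambda_k$. Let $\tilde\alpha$ minimize the corrected impurity
$$\tilde F(\alpha)=\frac1n\Big[\sum_k\eta(n_k)-\sum_{k,y}\eta(n_{ky})\Big].$$

For a count $K$ of mean $\lambda>0$, define the remainder
$$\begin{aligned}R&=\eta(K)-\lambda\log\lambda-(K-\lambda)(1+\log\lambda)\\&=[\eta(K)-K\log K]+[K\log(K/\lambda)-K+\lambda].\end{aligned}$$
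For $\lambda=0$, put $R=\eta(0)$. By (14), $|ER|\le4/L$. By the Chernoff bound, the last bracket, which is nonnegative, exceeds $s$ with probability at most $2e^{-s}$. Consequently $\log Ee^{t(R-ER)}\le C9^Lt^2$ for $|t|\le c3^{-L}$.

Since $nF(\alpha)=\sum\lambda_k\log\lambda_k-\sum\lambda_{ky}\log\lambda_{ky}$, we have
$$n\big(\tilde F(\alpha)-F(\alpha)\big)=-\sum_{k,y}(n_{ky}-\lambda_{ky})\log\mu(y)-U_\alpha+\sum_kR_k-\sum_{k,y}R_{ky},$$
where $U_\alpha=\sum_{k,y}(n_{ky}-\lambda_{ky})\log(\mu_k(y)/\mu(y))$. Cells of mean zero are omitted from the sums containing logarithms.

The first sum does not depend on $\alpha$, so it does not affect the minimizer. By (1),
$$\log Ee^{tU_\alpha}=nE[e^{tf_\alpha}-1-tf_\alpha]\le4nt^2\qquad(|t|\le1).$$
For fixed $\alpha$, the $R_{ky}$ are independent, and so are the two $R_k$. Applying (2) to each of the last three terms gives
$$E\,\mathcal E(\tilde\alpha)\lesssim\sqrt{\frac Nn}+\frac M{nL}+\frac{3^L\sqrt{MN}}n\lesssim\sqrt{\frac Nn}+\frac M{n\log(2+M/N)} .$$
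The last step uses $3^L\sqrt{MN}\le3M(N/M)^{1/4}\lesssim M/L$. A fixed supply of $20n$ samples covers the Poisson demand with probability at least $0.95$. Markov's inequality now yields the following.

*Theorem (Corrected Partitioning):* For log likelihood with $M>N$ and $0<\varepsilon\le1$,
$$n(\varepsilon)\lesssim\frac N{\varepsilon^2}+\frac M{\varepsilon\log(2+M/N)} .$$

## V. Lower Bounds

We use Assouad's method [23] in the following form. Draw an instance from a prior involving independent fair bits $\theta_i$, and suppose that two conditions hold.

1) Changing one bit, with the others fixed, changes the law of the training sequence by at most $1/10$ in total variation.
2) Every partition determines guesses for the bits, and its excess impurity is greater than $\varepsilon$ whenever at least a tenth of the guesses are wrong.

Then any rule guesses an expected fraction of at least $0.45$ of the bits wrongly. This fraction reaches $0.1$ with probability at least $0.35/0.9>1/3$. So no rule succeeds.

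### A. Two Classes and Any Impurity

Let $Y\in\{0,1\}$, and let a bin in which $Y$ has mean $s$ have impurity $\phi(s)$. Assume that $\phi$ is continuous, concave, and not affine on $[0,1]$. Constants in this subsection may depend on $\phi$.

A concave function has a second order expansion almost everywhere. Choose points $0<s_0<s_1<1$ at which it does, with $\kappa=\phi'(s_0)-\phi'(s_1)>0$. The tangent lines $\ell_0,\ell_1$ at these points satisfy $\ell_0(s)-\ell_1(s)=\kappa(s-s_*)$ for some $s_*\in[s_0,s_1]$.

Take two *anchor* letters, each of probability $(1-\rho)/2$, with means $s_0$ and $s_1$. The other $N-2$ letters share probability $\rho$ equally, and the $i$th has mean $s_*+(2\theta_i-1)t$. Here $\rho$ and $t$ are small.

As $\rho\to0$, a partition that joins the anchors has impurity tending to $\phi((s_0+s_1)/2)$. One that separates them has impurity tending to the strictly smaller value $(\phi(s_0)+\phi(s_1))/2$. Joining the anchors thus costs a constant.

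If they are separated, label the bins by their anchors, and guess that $\theta_i$ is the bin of letter $i$. Each centroid $\mu_k$ is within $O(\rho)$ of $s_k$, so $\phi(\mu_k)=\ell_k(\mu_k)+O(\rho^2)$. Because the $\ell_k$ are affine,
$$F(\alpha)=F_0+\kappa t\rho\cdot(\text{fraction of wrong guesses})+O(\rho^2),$$
where $F_0$ does not depend on $\alpha$. Taking $\rho=ct$, and then $t=C\sqrt\varepsilon$, gives condition 2).

Changing one bit gives a relative entropy of $O(n\rho t^2/N)=O(n\varepsilon^{3/2}/N)$ between the laws of the training sequence. By Pinsker's inequality, condition 1) holds when $n\le cN\varepsilon^{-3/2}$. We have shown the following.

*Theorem (Universal Lower Bound):* For every continuous, nonaffine, concave two-class impurity $\phi$, there are $c_\phi,\varepsilon_\phi>0$ such that $n(\varepsilon)\ge c_\phi N\varepsilon^{-3/2}$ for all $N\ge4$ and $0<\varepsilon\le\varepsilon_\phi$.

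The impurities of Table I, restricted to two classes, are $s(1-s)$, $2s(1-s)$, and the binary entropy. For these we also have $n(\varepsilon)\gtrsim\varepsilon^{-2}$. Take three equally likely letters with means $0$, $\frac12\pm t$, and $1$, and let the sign be the only hidden bit. The two partitions separating the outer letters have impurities $\frac23\phi(\frac14+\frac t2)$ and $\frac23\phi(\frac14-\frac t2)$, in an order determined by the sign. These differ by order $t$, and all other partitions are worse by a constant. The relative entropy between the two cases is $O(nt^2)$, so $t=C\varepsilon$ gives the claim.

### B. Log Likelihood with Many Classes

Let $J$ be even, with $2\le J\le N-2$, and let $m\ge1$ and $\delta\le1/20$. Take anchors $a_0,a_1$ of probability $1/3$ each, and letters $1,\dots,J$ of probability $1/(3J)$ each. With probability $1-\delta$, the class $Y$ is simply the name of $X$. Otherwise it is a triple $(j,k,i)\in\{1,\dots,J\}\times\{0,1\}\times\{1,\dots,m\}$, formed as follows.

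- Anchor $a_k$ uses its own $k$ and chooses $(j,i)$ uniformly.
- Letter $j$ uses its own $j$ and chooses $(k,i)$ from a distribution $P_j$.

This requires $J+2+2Jm\le4Jm$ classes.

Only $a_k$ and $j$ can produce the triple $(j,k,i)$. With $\psi(s,t)=(s+t)\log(s+t)-s\log s-t\log t$, we therefore have
$$G(\alpha)=H(\alpha(X))-\frac\delta{3J}\sum_{j,k}\omega_{jk}\,1\{\alpha(j)\ne\alpha(a_k)\},\qquad\omega_{jk}=\sum_i\psi\Big(\frac1m,P_j(k,i)\Big). \tag{15}$$

Let $\theta_1,\theta_3,\dots$ be the hidden bits, and put $\theta_{j+1}=1-\theta_j$ for odd $j$. Suppose that
$$\omega_{j,\theta_j}-\omega_{j,1-\theta_j}\ge\gamma>0\quad\text{for all }j. \tag{16}$$
The partition $a_k\mapsto k$, $j\mapsto\theta_j$ has equally likely bins, and its gain is at least $(1-\delta)\log2>0.658$. A partition joining the anchors has a bin of probability at least $2/3$, so its gain is below $0.637$.

For a partition separating the anchors, label the bins by their anchors and guess $\theta_j=\alpha(j)$ for odd $j$. If a tenth of the guesses are wrong, then at least $J/20$ letters are misplaced, and (15) gives $\mathcal E(\alpha)\ge\delta\gamma/60$. Thus condition 2) holds when $\varepsilon<\min(0.02,\delta\gamma/60)$. We use this construction twice.

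First, suppose $M\ge8$. Let $J$ be the largest even integer not exceeding $\min(N-2,M/4)$. Take $m=1$ and $\delta=1/20$, and let letter $j$ choose $k=\theta_j$ with probability $\frac12+t$. Then (16) holds with $\gamma=2t\log2$, so we take $t=C\varepsilon$. Changing a hidden bit gives relative entropy $O(nt^2/J)$. Hence
$$n(\varepsilon)\gtrsim\min(M,N)/\varepsilon^2. \tag{17}$$
For $M<8$, this follows from the three-letter example.

Second, we use the priors constructed in Appendix B. For some absolute $\gamma>0$ and $m_0$, and every $m\ge m_0$, there are priors $\Pi_0,\Pi_1$ on probability vectors $p$ of length $m$ with these properties:

- The sum $\sum_i\psi(1/m,p(i)/2)$ is larger by at least $\gamma$ for any $p$ drawn from $\Pi_1$ than for any $p$ drawn from $\Pi_0$.
- Draw $p$ from the prior, and then a fixed number $s\le cm/\log m$ of samples from $p$. The two resulting laws differ by at most $1/80$ in total variation.

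Let $J$ be the largest even integer not exceeding $N-2$, and let $m=\lfloor M/(4J)\rfloor$. Assume for now that $m\ge m_0$. Set $P_j(k,\cdot)=p_{jk}/2$, where the $p_{jk}$ are drawn independently, from $\Pi_1$ if $k=\theta_j$ and from $\Pi_0$ otherwise. Then (16) holds. Take $\delta=61\varepsilon/\gamma$.

Condition on everything in the training sequence except the last coordinates of the triples. The law of this information does not depend on the instance. The last coordinates produced by letter $j$ with a given $k$ form a sample from $p_{jk}$, of expected length $n\delta/(6J)$. These samples are conditionally independent given the bits, and changing a hidden bit affects four of them. If $n\delta/J$ is a sufficiently small multiple of $m/\log m$, Markov's inequality shows that all four have length at most $cm/\log m$, except with probability $1/20$. The total variation is then at most $1/20+4/80$, which is condition 1). Hence
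$$n(\varepsilon)\gtrsim\frac{Jm}{\varepsilon\log m}\asymp\frac M{\varepsilon\log(2+M/N)}. \tag{18}$$
If $m<m_0$, then $M\lesssim N$, and the right side of (18) is already covered by the universal lower bound.

Each term of Table I is now a lower bound, and Section IV supplies their sum as an upper bound. This proves our main result.

*Theorem (Sample Complexity):* There is an absolute $\varepsilon_0>0$ such that the following holds for binary partitions whenever $N\ge4$ and $0<\varepsilon\le\varepsilon_0$. For squared error in the unit ball of $\mathbb R^M$, $M\ge1$, and for the Gini index with $M\ge2$ classes,
$$n(\varepsilon)\asymp\frac1{\varepsilon^2}+\frac N{\varepsilon^{3/2}} .$$
For log likelihood with $M\ge2$ classes,
$$n(\varepsilon)\asymp\frac{\min(M,N)}{\varepsilon^2}+\frac N{\varepsilon^{3/2}}+\frac M{\varepsilon\log(2+M/N)} .$$

### C. The Need for a Correction

The term $M/\varepsilon$ for uncorrected empirical entropy cannot be improved. Take four equally likely letters, and put $\delta=5\varepsilon$ and $m=\lfloor(M-6)/2\rfloor$. The class is generated as follows.

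- With probability $1-\delta$, it is the name of the letter.
- With probability $2\delta/3$, it is uniform on one of two blocks of $m$ classes. Letters $1,2$ use one block and letters $3,4$ use the other.
- With probability $\delta/3$, it is one of two further classes. Letters $1,3$ use one and letters $2,4$ use the other.

The partition $\alpha^*=12|34$ has gain $(1-\delta/3)\log2$. The partition $\beta=13|24$ has gain $(1-2\delta/3)\log2$, and $14|23$ has gain $(1-\delta)\log2$. Unbalanced partitions have gain below $0.57$. For small $\varepsilon$, only $\alpha^*$ is within $\varepsilon$ of optimal.

Let $n=\lfloor cm/\delta\rfloor$. Only block samples whose class is repeated contribute to $n\hat H(\beta(X)\mid Y)$, and each contributes at most $\log2$. Their expected number is at most $(n\delta)^2/m\le cn\delta$. Also, $nE[\log2-\hat H(\beta(X))]\le1$, by the chi-square bound on relative entropy. On the other hand, only the two further classes contribute to $\hat H(\alpha^*(X)\mid Y)$. By Chebyshev's inequality for their four counts, $\hat H(\alpha^*(X)\mid Y)/\delta\to(\log2)/3$ in probability as $n\delta\to\infty$.

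For small $c$ and large $m$, Markov's inequality now shows that $\beta$ has a larger empirical gain than $\alpha^*$ with probability at least $1/2$. Thus, for $M$ above an absolute constant, the uncorrected rule can still fail with order $M/\varepsilon$ samples.

## VI. Summary and Conclusion

We have determined the sample complexity of choosing a binary partition under bounded squared error, the Gini index, and log likelihood. Section III showed that nearly optimal partitions with similar bin statistics have nearly the same loss on most samples. Section IV turned this into upper bounds, and Section V matched every term.

For the two examples of the Introduction, the conclusions are these. With two classes and $N\ge\varepsilon^{-1/2}$, the usual sorting procedure requires on average order $\varepsilon^{-3/2}$ samples per letter, and no rule does better in the worst case. For word prediction with $M=N$, log likelihood requires order $N/\varepsilon^2$ samples. At fixed accuracy, a nearly optimal split can thus be found while almost all of the $N^2$ histogram cells are empty. When $M$ is much larger than $N$, a corrected criterion can find such a split at fixed accuracy before most classes have been seen.

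The upper bounds concern global minimizers of the stated criteria. Sorting minimizes the empirical impurity for two classes or a scalar response, and a hyperplane search does so in polynomial time for fixed $M$ [4]. We make no claim about the local optima returned by the iteration of [3], or about the cost of minimizing the corrected criterion. The lower bounds apply to every rule. The sharp dependence on the number of bins, when there are more than two, is left open.

## Appendix A
## The Corrected Count Function

We construct $\eta$ satisfying (14). For $\lambda\ge0$,
$$\lambda\log\lambda=\int_0^\infty\frac{e^{-s\lambda}-1+\lambda(1-e^{-s})}{s^2}\,ds, \tag{19}$$
since both sides vanish at $0$ and $1$ and have second derivative $1/\lambda$. For a Poisson variable $K$ of mean $\lambda$, we have $E(1-s)^K=e^{-s\lambda}$. For $s\le1$, we therefore estimate $e^{-s\lambda}$ by $e_s(K)$, where $e_s(i)=(1-s)^i$ and $0^0=1$.

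For $s>1$, we use the approximation of monomials due to Newman and Rivlin [24], in the form given in [25]. Let $T_j$ be the Chebyshev polynomials, and let $S_m$ be a sum of $m$ independent random signs. The Chebyshev recurrence gives $x^m=E\,T_{|S_m|}(x)$. It also shows that the absolute values of the coefficients of $T_j$ sum to at most $3^j$. Discarding the event $|S_m|>L$ leaves a polynomial $\sum_{j\le L}c_jx^j$ with $\sum|c_j|\le3^L$. By Hoeffding's inequality, it is within $2e^{-L^2/(2m)}$ of $x^m$ on $[0,1]$.

Write $sL=m+\vartheta$, with $m$ an integer and $0\le\vartheta<1$, and put
$$e_s(i)=\sum_{j\le L}c_j\Big(1-\frac{j+\vartheta}L\Big)^i .$$
Every base lies in $[-1,1]$, so $|e_s(i)|\le3^L$. With $x=e^{-\lambda/L}$, we have $Ee_s(K)=x^\vartheta\sum c_jx^j$, which is within $2e^{-L/(2s)}$ of $e^{-s\lambda}$.

Define
$$\eta(i)=\int_0^\infty\frac{e_s(i)-1+i(1-e^{-s})}{s^2}\,ds .$$
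The numerator is $O(i^2s^2)$ for $s\le1$ and $O(3^L+i)$ for $s>1$, so Fubini's theorem applies. By (19), the bias is at most $\int_1^\infty2e^{-L/(2s)}s^{-2}ds\le4/L$.

Applying (19) at $\lambda=i$ gives $|\eta(i)-i\log i|\le\int_0^\infty|e_s(i)-e^{-si}|s^{-2}ds$. For $s\le1$, the difference is at most $ie^{-s(i-1)}s^2/2$, so this range contributes at most $1$. The range $s>1$ contributes at most $3^L+1$. This proves (14).

## Appendix B
## Two Priors That Are Hard to Distinguish

Consider the odd meromorphic function
$$\Lambda(z)=\frac z{\cos(\pi z)(z^2-1)(z^2-4)(z^2-9)} .$$
Its poles are simple and occur in real pairs $\pm z_l$. Both poles of a pair have the same real residue $\sigma_l=O(z_l^{-5})$.

Let $p_k(\lambda)=e^{-\lambda}\lambda^k/k!$ and $0<t\le1$. Integrate $\Lambda(z)p_k(tz^2)$ around the strip $|\operatorname{Im}z|\le1/t$. Close the contour by vertical segments at large integers, whose contributions tend to zero. On the horizontal lines,
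$$|\Lambda(z)|\lesssim e^{-\pi/t}|z|^{-5},\qquad\sum_k|p_k(tz^2)|=e^{t(|z|^2-\operatorname{Re}z^2)}=e^{2/t}.$$
The residue theorem therefore gives
$$\sum_{k\ge0}\Big|\sum_l\sigma_l\,p_k(tz_l^2)\Big|\lesssim e^{-1/t}. \tag{20}$$

Expanding the term $k=0$ to first order as $t\to0$ shows that $\sum\sigma_l=0$ and $\sum\sigma_lz_l^2=0$. Consider the signed measure with mass $\sigma_l$ at $z_l^2$. After a common normalization, its positive and negative parts are the laws of positive random variables $U_0$ and $U_1$, respectively. They have the same finite mean $a$.

For $s>0$, integration over large squares with integer half-side shows that the residues of $\Lambda(z)/(z^2+s)$ sum to zero. Thus
$$2\sum_l\frac{\sigma_l}{z_l^2+s}=\frac1{\cosh(\pi\sqrt s)(s+1)(s+4)(s+9)}>0,$$
so $E(U_0+s)^{-1}>E(U_1+s)^{-1}$ for every $s>0$. Moreover,
$$\psi(1,v)=\int_0^\infty\min(s,1)\Big(\frac1s-\frac1{s+v}\Big)ds,$$
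since both sides vanish at $v=0$ and have derivative $\log(1+1/v)$. It follows that
$$3\gamma:=E\psi\big(1,U_1/(2a)\big)-E\psi\big(1,U_0/(2a)\big)>0 .$$
Both expectations are finite, because $\psi(1,v)\le(1+v)\log2$.

For $k=0,1$, draw independent copies $U(1),\dots,U(m)$ of $U_k$. Let $\bar U$ be their average, and put $p(i)=U(i)/(m\bar U)$. By homogeneity,
$$\sum_i\psi\Big(\frac1m,\frac{p(i)}2\Big)=\frac1m\sum_i\psi\Big(1,\frac{U(i)}{2\bar U}\Big). \tag{21}$$
The function $\psi(1,\cdot)$ is increasing, concave, and zero at zero. Multiplying its argument by $x$ therefore multiplies its value by a number between $1$ and $x$. By the law of large numbers, (21) converges in probability to $E\psi(1,U_k/(2a))$. Let $\Pi_k$ be the law of $p$, conditioned on (21) being within $\gamma$ of this limit. This gives the first property used in Section V-B.

The conditioning changes each law by $o(1)$ in total variation, so we may ignore it in proving the second property. Put $t=1/(2\log m)$, and draw independent Poisson counts with means $tU(i)$. By (20), the laws of the count vector for $k=0$ and $k=1$ differ by $O(me^{-1/t})=O(1/m)$. Listing the counted symbols in random order gives independent samples from $p$. Their number is Poisson with mean $tm\bar U$, and it exceeds $tma/2$ with probability tending to one. Uniformly over $s\le am/(4\log m)$, the laws of the first $s$ samples therefore differ by $o(1)$. This is at most $1/80$ once $m$ exceeds an absolute constant.
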